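# Variance function additive partial linear models with bounded measurable components and a Hölder design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study additive partial linear models whose log-variance is also additive partial linear, assuming only that the nonparametric components are bounded and measurable. The covariates are continuous or binary and have product support. Their unknown density is bounded away from zero and Hölder of order $\gamma>1/2$, and the errors have bounded conditional fourth moments. We give an explicit condition on the variance function, satisfied for instance when any three covariates affect it, under which its slopes are root-$n$ estimable. The whole function is then root-$n$ estimable in a weak multiscale norm, and each smooth component is estimable at its univariate rate. For errors independent of the covariates, weighted estimators of the slopes are asymptotically normal. For Gaussian errors we prove three converses. If the condition fails, the variance function has no locally uniform polynomial rate. If $\gamma<1/2$, its slopes have no uniform root-$n$ rate. Finally, the asymptotic variance of the weighted estimator is the exact local minimax bound, and it can exceed the bound for a known mean.

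**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Efficiency, heteroscedasticity, minimax lower bound, multiscale norm, variance function.

## 1. Introduction

Additive partial linear models combine interpretable slopes with the one-dimensional convergence rates of additive regression (Stone, 1985). Fang, Lian, Liang and Ruppert (2015) gave the error scale the same structure. With the exponential link used in their numerical work, their variance function additive partial linear model (VF-APLM) is

$$
\begin{aligned}
Y&=m(T)+V^{1/2}(T)\,\epsilon,\qquad T=(X,Z),\\
m(x,z)&=x^\top\alpha+\sum_{k=1}^K g_k(z_k),\qquad
V(x,z)=\exp\Big\{2x^\top\beta+2\sum_{k=1}^K h_k(z_k)\Big\}.
\end{aligned}\tag{1}
$$

Here $X\in\mathbb R^d$, the dimensions $d,K\ge1$ are fixed, and we observe $n$ independent copies of $(T,Y)$. Intercepts are absorbed into the components. We normalize $\epsilon$ by its variance rather than its absolute moment; for errors independent of $T$, this leaves the slopes unchanged.

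Fang et al. proved asymptotic normality of spline estimators when all $2K$ components have more than $3/2$ derivatives. In their simulations an oscillating mean biased the variance estimate, and weighting then did harm. They concluded that their method needs a good fit of the mean. Is that a limitation of the method or of the model?

Existing theory suggests the latter. The effect of the mean on variance estimation was studied by Hall and Carroll (1989). For a mean of smoothness $s$ and a variance function of smoothness $p$ on a univariate grid, Wang et al. (2008) obtained the minimax rate $\max\{n^{-2s},n^{-p/(2p+1)}\}$. Under random design, Shen et al. (2020) showed that root-$n$ estimation of a constant variance requires $s\ge1/4$. They found the same threshold for additive means under further design conditions. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance under multivariate random designs, where the rates again depend on the smoothness of the mean.

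We show that in model (1) the threshold usually disappears when the design density is Hölder of order above $1/2$. The reason is algebraic. The part of an additive mean that the data cannot resolve acts as extra noise, whose variance is a *sum* of univariate functions. The true variance is a *product* of univariate functions. A product with enough nonconstant factors can be recovered after such a sum is added to it.

Condition (H) in Section 3 says exactly how many factors are enough. Under (H) and the design and moment assumptions of that section, we obtain root-$n$ inference for $\beta$ when all the $g_k$ and $h_k$ are merely bounded. For Gaussian errors we show that (H) is necessary for polynomial-rate estimation of $V$ and that the design exponent $1/2$ cannot be lowered. We also find the efficiency bound for $\beta$.

The main difficulty is that no component can be estimated at any uniform rate in $L^2$, so the usual bounds on quadratic remainders are unavailable. We prove instead that every bounded regression function of bounded tensor rank is root-$n$ estimable in a weak norm. The design smoothness needed for this does not grow with the dimension.

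Several ingredients come from earlier work. Trading smoothness of the regression against smoothness of the design is known for linear coefficients and linear functionals of a mean (Donald and Newey, 1994; Newey and Robins, 2018), and our statements about $\alpha$ are of that type. Our repeated bias correction is related to the higher order influence functions of Robins et al. (2008). Root-$n$ convergence in weak norms appears in Bickel and Ritov (2003) and Castillo and Nickl (2014). We also use minimum distance fitting (Yatracos, 1985) and the median of means (Nemirovsky and Yudin, 1983). The role of three factors recalls Kruskal (1977). In the lower bounds, random means imitate noise as in Wang et al. (2008) and Shen et al. (2020), and the design is perturbed jointly with a nuisance function in the spirit of Robins et al. (2009).

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

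## 2. Methods

### 2.1. Multiscale fitting

Put $D=d+K$. Each $Z_k$ takes values in $[0,1)$. Each $X_l$ is either *continuous*, with values in $[0,1)$, or *binary*, with values in $\{0,1\}$. Integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the product of the uniform laws, and $f$ is the density of $T$ with respect to that product. The estimators use a known bound $L>3$ and a known Hölder exponent $\gamma\in(1/2,1]$ for $f$.

A *cell of level* $j\ge1$ is a product of dyadic intervals of length $2^{-j}$ in the continuous coordinates and single points in the binary ones. Let $\Pi_j$ denote averaging over these cells. Functions in its range are *step functions of level $j$*. Define

$$
\|H\|_w=\sup_{j\ge1}2^{-j/2}\|\Pi_jH\|_2 .
$$

An error of order $n^{-1/2}$ in this norm is, at every level $j$, no larger in order than the stochastic error of a univariate histogram with $2^j$ bins. It also gives root-$n$ accuracy for integrals against Lipschitz functions.

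In each coordinate, fix a $1/(2D)$-net of the $L^2$ unit sphere of univariate step functions of level $j$, with at most $(1+4D)^{2^j}$ elements. Let $\mathcal W_j$ consist of all products of one net element from each coordinate. Set

$$
\kappa=\frac{\gamma-1/2}{2D+2},\qquad S=\lceil 1/(2\kappa)\rceil .
$$

We use $2S+1$ disjoint blocks of $N$ observations. From the first block, compute the histogram $\hat f$ of level $j_0$, where $2^{j_0}\asymp N^{1/(2D+2)}$, and truncate it to $[1/L,L]$.

The following procedure fits a response $U$ over a class $\mathcal F$, using $S$ fresh blocks. Start from a fixed $F_0\in\mathcal F$. At step $\nu=1,\dots,S$, for $2\le 2^j\le N$ and $w\in\mathcal W_j$, compute

$$
\hat\mu_{\nu j}(w)=\langle F_{\nu-1},w\rangle+\operatorname{mom}_j\big[w(T)\{U-F_{\nu-1}(T)\}/\hat f(T)\big].\tag{2}
$$

Here $\operatorname{mom}_j$ is the median of the means of $2^j$ disjoint groups of size $\lfloor N2^{-j}\rfloor$ from block $\nu$. Let $F_\nu\in\mathcal F$ minimize, to within $1/n$,

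$$
\Psi_\nu(F')=\max_{2\le2^j\le N}\ \max_{w\in\mathcal W_j}2^{-j/2}|\langle F',w\rangle-\hat\mu_{\nu j}(w)|.\tag{3}
$$

Choosing from a countable $L^2$-dense subset makes $F_\nu$ measurable. The output is $F_S$.

### 2.2. Initial estimator of the mean

Let $\mathcal M$ and $\mathcal V$ be the classes of functions $m$ and $V$ in (1) for which all $|\alpha_l|$, $|\beta_l|$, $\|g_k\|_\infty$ and $\|h_k\|_\infty$ are at most $L$. Take $N=\lfloor n/(2S+1)\rfloor$ and fit $U=Y$ over $\mathcal M$. Write the result as $\hat m=x^\top\hat\alpha+\sum_k\hat g_k$.

### 2.3. Initial estimator of the variance

Let $\mathcal T=\{\sum_k\tau_k(z_k):0\le\tau_k\le16L^2\}$. On the last $S$ blocks, fit $U=\{Y-\hat m(T)\}^2$ over the enlarged class $\mathcal V+\mathcal T$. Write the result as $\hat F=\hat V+\hat\tau$, and let $\hat\beta$ be the slope vector of $\hat V$. The term $\hat\tau$ absorbs the unresolved part of the mean.

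### 2.4. Efficient estimators

Let $\mathcal A$ be the space of square integrable additive functions of $z$, including constants, and put $\mathcal A_j=\Pi_j\mathcal A$. Now take

$$
N=\lfloor n/\log n\rfloor,\qquad 2^J\asymp n/\log^2n,\qquad 2^\ell\asymp\log n .
$$

Compute $\hat f$ and $\hat m$ as before, and set $\bar m=x^\top\hat\alpha+\sum_k\Pi_J\hat g_k$. Compute $\hat F=\hat V+\hat\tau$ from $U=\{Y-\bar m(T)\}^2$. Put

$$
\bar F=\Pi_J\hat F,\quad F_*=\Pi_\ell\hat F,\quad V_*=\Pi_\ell\hat V,\quad X_*=\Pi_\ell x,\quad \omega=(\Pi_\ell\hat f)/\hat f .
$$

Let $\hat X_\alpha$ be the residual of $X_*$ after projection onto $\mathcal A_\ell$ in $L^2(\hat f/F_*)$. Let $\hat X_\beta$ be its residual after projection onto $\mathcal A_\ell+\mathcal A_\ell/V_*$ in $L^2(\hat f)$. With $\hat Q_\alpha=\int\hat X_\alpha^{\otimes2}\hat f/F_*$ and $\hat Q_\beta=\int\hat X_\beta^{\otimes2}\hat f$, define

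$$
\begin{aligned}
\hat\alpha_{\rm wls}&=\hat\alpha+\hat Q_\alpha^{-1}\,\mathbb P_n\big\{\omega\hat X_\alpha(Y-\bar m)/F_*\big\},\\
\hat\beta_{\rm wls}&=\hat\beta+\tfrac12\hat Q_\beta^{-1}\,\mathbb P_n\big\{\omega\hat X_\beta(U-\bar F)/V_*\big\}.
\end{aligned}\tag{4}
$$

Here $\mathbb P_n$ averages over the $n-(2S+1)N\sim n$ unused observations. Generalized inverses are used if needed.

## 3. Theoretical Results

For $\gamma\in(0,1]$, let $\mathcal P_\gamma$ be the set of models (1) satisfying the following assumptions.

**(A1)** $m\in\mathcal M$ and $V\in\mathcal V$.

**(A2)** $1/L\le f\le L$ and $|f(t)-f(t')|\le L|t-t'|^\gamma$ for all $t,t'$.

**(A3)** $E(\epsilon|T)=0$, $E(\epsilon^2|T)=1$ and $E(\epsilon^4|T)\le L$.

Call $X_l$ *active* if $\beta_l\neq0$, and call $Z_k$ *active* if $h_k$ is not almost everywhere constant. The condition on the variance function is:

**(H)** Some continuous $X_l$ is active, or at least two of the $X_l$ are active, or at least three of the $D$ covariates are active.

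**Theorem 1.** *Let $\gamma>1/2$, and consider the estimators of Sections 2.2 and 2.3.*

*(i) Uniformly over $\mathcal P_\gamma$, $\|\hat m-m\|_w+|\hat\alpha-\alpha|=O_p(n^{-1/2})$. Also uniformly, for each continuous $X_l$,*

$$
|\hat\beta_l-\beta_l|=O_p\big(\min\{n^{-1/2}/|\beta_l|,\ |\beta_l|+n^{-1/2}\}\big)=O_p(n^{-1/4}).
$$

*(ii) If $V^\circ\in\mathcal V$ satisfies (H), there is $\rho>0$ such that, uniformly over the models in $\mathcal P_\gamma$ with $\|V-V^\circ\|_w\le\rho$,*

$$
\|\hat V-V\|_w+|\hat\beta-\beta|=O_p(n^{-1/2}).
$$

*(iii) If one component $g_k$ lies in a Hölder ball of known order $p>0$, then $g_k-\int g_k$ can be estimated with $L^2$ error $O_p(n^{-p/(2p+1)})$. In the setting of (ii), the same holds for a component $h_k$ in such a ball. The other $2K-1$ components need no smoothness.*

Given $V^\circ$ and $f$, let $\tilde X_\alpha$ be the residual of $x$ after projection onto $\mathcal A$ in $L^2(f/V^\circ)$. Let $\tilde X_\beta$ be its residual after projection onto the closure of $\mathcal A+\mathcal A/V^\circ$ in $L^2(f)$. Put

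$$
Q_\alpha=E(\tilde X_\alpha^{\otimes2}/V^\circ),\qquad Q_\beta=E(\tilde X_\beta^{\otimes2}).
$$

**Theorem 2.** *Let $\gamma>1/2$. Consider a sequence of models in $\mathcal P_\gamma$ with fixed $f$, in which $\epsilon$ has a fixed law and is independent of $T$. Suppose that $m_n\to m^\circ\in\mathcal M$ and $V_n\to V^\circ\in\mathcal V$ in $L^2$, however slowly. Then*

$$
\sqrt n(\hat\alpha_{\rm wls}-\alpha_n)\to N(0,Q_\alpha^{-1}).
$$

*If $V^\circ$ satisfies (H), then $Q_\beta$ is nonsingular and*

$$
\sqrt n(\hat\beta_{\rm wls}-\beta_n)\to N\big(0,\tfrac14\operatorname{Var}(\epsilon^2)\,Q_\beta^{-1}\big).
$$

Call a model *Gaussian* if $\epsilon$ is standard normal and independent of $T$. Call it *interior* if the bounds defining $\mathcal M$ and $\mathcal V$ hold strictly. Let $\|\cdot\|_{C^s}$ be the Hölder norm, including the supremum norm.

**Theorem 3.** *Let $P^\circ\in\mathcal P_\gamma$ be an interior Gaussian model satisfying (H), and let $0<s<1/4$. Let $\mathcal N_n$ consist of the Gaussian models with the same $f$ and $\alpha$ for which*

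$$
|\beta-\beta^\circ|+\sum_k\|h_k-h_k^\circ\|_{C^1}\le\frac{\log n}{\sqrt n},\qquad
\sum_k\|g_k-g_k^\circ\|_{C^s}\le\frac1{\log n}.
$$

*Let $\Lambda(y)=\min\{(v^\top y)^2,B\}$, where $v\in\mathbb R^d$ and $B>0$. Every estimator sequence $\check\beta$ satisfies*

$$
\liminf_n\ \sup_{\mathcal N_n}E\,\Lambda\{\sqrt n(\check\beta-\beta)\}\ge E\,\Lambda\{N(0,\tfrac12Q_\beta^{-1})\}.
$$

*If $\gamma>1/2$, then $\hat\beta_{\rm wls}$ attains equality.*

**Theorem 4.** *Let $P^\circ\in\mathcal P_\gamma$ be an interior Gaussian model and let $\rho>0$. Let $\mathcal G$ be the set of Gaussian models in $\mathcal P_\gamma$ with $\|m-m^\circ\|_\infty+\|V-V^\circ\|_\infty\le\rho$. There is $c>0$ such that the following hold for all large $n$ and all estimators.*

*(i) If $V^\circ$ violates (H), then*
$$\sup_{\mathcal G}P\big(\|\check V-V\|_w\ge c/\log n\big)\ge1/4 .$$

*(ii) If $\gamma<1/2$ and the $h_k^\circ$ are Lipschitz, then, even when $\alpha$ and all $h_k$ are known,*
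$$\sup_{\mathcal G}P\big(|\check\beta-\beta|\ge c\,n^{-2\gamma/(1+2\gamma)}/\log^4n\big)\ge1/4 .$$

*(iii) If $X_1$ is continuous, then*
$$\sup_{\mathcal P_\gamma}P\big(|\check\beta_1-\beta_1|\ge c\,n^{-1/4}\big)\ge1/4 .$$

**Remark 1.** For $\gamma>1/2$, Theorems 1(ii) and 4(i) classify all interior Gaussian models. Near such a model, $V$ is estimable in $\|\cdot\|_w$ at the rate $n^{-1/2}$ if (H) holds, and at no polynomial rate otherwise.

**Remark 2.** For $\gamma>1/2$, the variance slope of a continuous covariate has minimax rate exactly $n^{-1/4}$ over the whole of $\mathcal P_\gamma$. The estimator that attains this rate is root-$n$ consistent for that slope at every fixed model, whether or not (H) holds.

**Remark 3.** The matrix $Q_\alpha^{-1}$ is the generalized least squares covariance of the slopes in Theorem 3 of Fang et al. (2015), so roughness costs nothing for $\alpha$. For $\beta$, the Gaussian bound with a known mean is $\frac12Q_0^{-1}$, where $Q_0$ is defined like $Q_\beta$ but with projection onto $\mathcal A$ alone. A rough mean adds the directions $\mathcal A/V^\circ$, so $Q_\beta\le Q_0$. The two matrices differ, for example, when $X$ is independent of $Z$ and $\beta^\circ\ne0$, because then $E\{\beta^{\circ\top}(X-EX)/V^\circ\}<0$.

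## 4. Discussion

Under (A1)–(A3) with $\gamma>1/2$ and (H), variance estimation in a VF-APLM does not require an accurate fit of the mean in $L^2$. It is enough to fit the mean in a weak norm and to include an additive term when fitting the squared residuals.

Our assumptions and those of Fang et al. are not nested. They allow other links and place smoothness on the components and on certain additive projections of $X$. We place it on the design density alone and require product support. Theorem 4(ii) shows that some design regularity is unavoidable; the boundary case $\gamma=1/2$ remains open.

The criterion (3) uses exponentially many test functions. It establishes what is statistically attainable, and we make no claim about computation or finite-sample performance.

## Appendix

Constants $C$ may depend on $L$, $D$ and $\gamma$, and on the reference model where there is one. A function has *rank at most $R$* if it is a sum of $R$ products of univariate functions. Let $\operatorname{osc}_j(r)$ be the largest oscillation of a function $r$ over a cell of level $j$, and put

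$$
\|r\|_+=\|r\|_\infty+\sum_{j\ge1}2^{j/2}\operatorname{osc}_j(r).
$$

### A.1. Proof of Theorem 1

**Lemma 1.** *The following hold for square integrable functions.*

*(a) $\|H\|_w\le\|H\|_2$ and $\|\Pi_jH\|_\infty\le2^{j(D+1)/2}\|H\|_w$. If $H_1$ and $H_2$ depend on disjoint sets of coordinates, then $\|H_1H_2\|_w\le\|H_1\|_w\|H_2\|_2$.*

*(b) If $\psi$ is a step function of the coordinates $t_I$, then $H\mapsto\int H\psi\,dt_I$ is bounded for both $\|\cdot\|_w$ and $\|\cdot\|_2$.*

*(c) $\|Hr\|_w\le\|H\|_w\|r\|_+$ whenever $\|r\|_+<\infty$.*

*(d) Both $\|\Pi_JH'-H\|_2$ and $2^{J/2}\|\Pi_JH'-H\|_w$ are at most $2^{J/2}\|H'-H\|_w+\|\Pi_JH-H\|_2$.*

*Proof.* Part (a) holds because $\Pi_j$ is a contraction, cells have measure at least $2^{-jD}$, and $\Pi_j(H_1H_2)=\Pi_jH_1\,\Pi_jH_2$.

For (b), let $\psi$ have level $j'$. The Cauchy–Schwarz inequality gives the $L^2$ claim, and also $\|\Pi_j\int H\psi\,dt_I\|_2\le\|\psi\|_2\|\Pi_{\max(j,j')}H\|_2$.

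For (c), write $r=\Pi_jr+\sum_{i\ge j}r_i$ with $r_i=\Pi_{i+1}r-\Pi_ir$. Then $\|r_i\|_\infty\le\operatorname{osc}_i(r)$ and $\Pi_j(Hr_i)=\Pi_j(r_i\Pi_{i+1}H)$. Hence

$$
\|\Pi_j(Hr)\|_2\le\|H\|_w\Big\{2^{j/2}\|r\|_\infty+\sum_{i\ge j}2^{(i+1)/2}\operatorname{osc}_i(r)\Big\}.
$$

Now divide by $2^{j/2}\ge\sqrt2$.

For (d), write $\Pi_JH'-H=\Pi_J(H'-H)+(\Pi_JH-H)$. The map $\Pi_J$ does not increase $\|\cdot\|_w$, and $\Pi_j$ annihilates the second term for $j\le J$. ∎

**Lemma 2.** *Under (A2) with $\gamma>1/2$, the function $r=f/\hat f-1$ satisfies $\|r\|_+=O_p(N^{-\kappa})$ uniformly.*

*Proof.* The squared errors of the empirical cell probabilities have expected sum at most $1/N$. Therefore

$$
\|\hat f-f\|_\infty=O_p(2^{j_0D}N^{-1/2}+2^{-j_0\gamma})=O_p(2^{-j_0\gamma}),
$$

and $\|r\|_\infty$ has the same order. For $j<j_0$, use $\operatorname{osc}_j(r)\le2\|r\|_\infty$. For $j\ge j_0$, $\hat f$ is constant on each cell, so $\operatorname{osc}_j(r)\le C2^{-j\gamma}$. Summing gives $\|r\|_+=O_p(2^{-j_0(\gamma-1/2)})$. ∎

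**Lemma 3.** *If $H$ has rank at most $R$, then $\|\Pi_jH\|_2\le2R^{D/2}\max_{w\in\mathcal W_j}|\langle H,w\rangle|$.*

*Proof.* Let $\sigma$ be the maximum of $|\langle H,w\rangle|$ over all products $w$ of univariate unit-norm step functions of level $j$. The function $\Pi_jH$ lies in a tensor product of $D$ spaces of such step functions, each of dimension at most $R$. Expanding in product orthonormal bases gives $\|\Pi_jH\|_2^2\le R^D\sigma^2$. Replacing each factor of a maximizer by a nearest net point changes the inner product by at most $D\cdot\sigma/(2D)=\sigma/2$. ∎

**Proposition 1.** *Assume (A2) with $\gamma>1/2$. Let the members of $\mathcal F$ be bounded by $B$ and have rank at most $R$. Suppose that $E(U^2|T)\le B$ and $E(U|T)=F+\Delta$ with $F\in\mathcal F$. Then, uniformly,*

$$
\|F_S-F\|_w=O_p(N^{-1/2}+\|\Delta\|_w).
$$

*The definition of $U$ may depend on earlier blocks, in which case the assumptions are understood conditionally on them.*

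*Proof.* Condition on all blocks before step $\nu$. Since $\|w\|_2=1$, the variable in brackets in (2) has variance at most $C$. Its mean is $\langle(F+\Delta-F_{\nu-1})(1+r),w\rangle$.

By Chebyshev's inequality, a group mean misses this value by more than $Cy2^{j/2}N^{-1/2}$ with probability at most $y^{-2}$. The median does so only if at least half of the groups do, which has probability at most $(2/y)^{2^j}$. A union bound over $j$ and $w$ gives total probability at most

$$
\sum_{j\ge1}\{2(1+4D)^D/y\}^{2^j},
$$

which tends to zero as $y\to\infty$. Thus, simultaneously in $j$ and $w$,

$$
\hat\mu_{\nu j}(w)-\langle F,w\rangle=\langle(F-F_{\nu-1})r+\Delta(1+r),w\rangle+2^{j/2}O_p(N^{-1/2}).
$$

We have $|\langle H,w\rangle|\le2^{j/2}\|H\|_w$ for $w\in\mathcal W_j$. Lemmas 1(c) and 2 therefore give

$$
\Psi_\nu(F)\le O_p(N^{-\kappa})\|F_{\nu-1}-F\|_w+O_p(N^{-1/2}+\|\Delta\|_w).
$$

The difference $F_\nu-F$ has rank at most $2R$. For $2^j\le N$, Lemma 3 and the choice of $F_\nu$ yield

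$$
2^{-j/2}\|\Pi_j(F_\nu-F)\|_2\le C\{2\Psi_\nu(F)+1/n\}.
$$

For $2^j>N$, the left side is at most $2BN^{-1/2}$. Consequently,

$$
\|F_\nu-F\|_w\le O_p(N^{-\kappa})\|F_{\nu-1}-F\|_w+O_p(N^{-1/2}+\|\Delta\|_w).
$$

Iterate $S$ times, using $\|F_0-F\|_w\le2B$ and $S\kappa\ge1/2$. ∎

The next lemma shows that the squared error of the mean is additive up to a weakly small term.

**Lemma 4.** *Let $m,m'\in\mathcal M$ and $\eta=\|m-m'\|_w$. Then $|\alpha-\alpha'|\le C\eta$, and $(m-m')^2=\tau+\Delta$ with $\tau\in\mathcal T$ and*

$$
\|\tau\|_2\le C\|m-m'\|_2,\qquad\|\Delta\|_w\le C\eta,\qquad\|\Pi_j\Delta\|_\infty\le C2^{j(D+1)}\eta^2 .
$$

*Proof.* Write $m-m'=\delta_0(x)+\sum_{k\ge1}\delta_k(z_k)$, where $\delta_0$ is affine and, for $k\ge1$, $\int\delta_k=0$ and $|\delta_k|\le4L$. These terms are orthogonal. Lemma 1(b) gives $\|\delta_k\|_w\le C\eta$ for all $k\ge0$. Norms on the space of affine functions are equivalent, so $|\alpha-\alpha'|+\|\delta_0\|_\infty\le C\eta$. Take

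$$
\tau=\sum_{k\ge1}\delta_k^2,\qquad\Delta=\delta_0^2+2\sum_{0\le k<k'}\delta_k\delta_{k'} .
$$

The bounds follow from orthogonality, Lemma 1(a), and $\Pi_j(\delta_k\delta_{k'})=\Pi_j\delta_k\,\Pi_j\delta_{k'}$. ∎

Let $\mathcal V_2$ be the class $\mathcal V$ with $2L$ in place of $L$. Factor each $V\in\mathcal V_2$ as

$$
V=a_0\prod_{l=1}^Da_l(t_l),\qquad a_0=\int V,\quad\int a_l=1 .
$$

All factors are bounded above and away from zero. Let $\|\cdot\|$ denote either $\|\cdot\|_w$ or $\|\cdot\|_2$. Integrating out coordinates gives one direction of the following equivalence, and telescoping gives the other:

$$
\|V-V'\|\asymp|a_0-a_0'|+\sum_{l=1}^D\|a_l-a_l'\|.\tag{A.1}
$$

For an $X$ coordinate, $\|a_l-a_l'\|\asymp|\beta_l-\beta_l'|$. Indeed, $a_l$ is Lipschitz in $\beta_l$, and the two values of $\Pi_1a_l$ have ratio $e^{\beta_l}$ or $e^{2\beta_l}$.

**Lemma 5.** *Let $V,V'\in\mathcal V_2$, $\tau\in\mathcal A$ and $\eta=\|V-V'+\tau\|$.*

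*(a) If $X_l$ is continuous, then $|\beta_l|\,|\beta_l-\beta_l'|\le C\eta$ and $|\beta_l'|\le C(|\beta_l|+\eta)$.*

*(b) If $V^\circ\in\mathcal V$ satisfies (H), there is $\rho>0$ such that $\|V-V^\circ\|_w\le\rho$ implies $\|V-V'\|\le C\eta$.*

*(c) For such $V\in\mathcal V$, all $v\in\mathbb R^d$ and all $u,\tau\in\mathcal A$,*

$$
|v|+\|u\|_2+\|\tau\|_2\le C\|v^\top x+u+\tau/V\|_2 .\tag{A.2}
$$

*Proof.* (a) Integrate out every coordinate except $x_l$, which turns $\tau$ into a constant. The first three values of $\Pi_2(a_0a_l)$ are $A,Aq,Aq^2$, with $q=e^{\beta_l/2}$ and $A\asymp1$. Successive differences remove the constant, so

$$
|A(q-1)-A'(q'-1)|\le C\eta,\qquad|Aq(q-1)-A'q'(q'-1)|\le C\eta .
$$

The first inequality gives the bound on $|\beta_l'|$. Subtracting $q'$ times the first expression from the second gives $|A(q-1)(q-q')|\le C\eta$, which is the other bound.

(b) For each coordinate $l$ active in $V^\circ$, take $\psi_l=\Pi_ja_l^\circ-1$, with $j$ large enough that $\psi_l\ne0$. Then $\int\psi_l=0$ and $\int\psi_la_l^\circ>0$. For small $\rho$, (A.1) keeps $\int\psi_la_l$ bounded away from zero, and likewise $|\beta_l|$ for each active $X_l$.

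Call a set $I$ of active coordinates *separating* if it contains an $X$ coordinate or has at least two elements. Each summand of $\tau$ is constant in some coordinate of such a set. Hence $\int\tau\prod_{l\in I}\psi_l\,dt_I=0$.

Put $b_I=a_0\prod_{l\in I}\int\psi_la_l$, which is bounded away from zero, and define $b_I'$ in the same way from $V'$. Lemma 1(b) gives

$$
|b_I-b_I'|\le C\eta,\qquad\|b_Ia_l-b_I'a_l'\|\le C\eta\quad(l\notin I).
$$

Thus $\|a_l-a_l'\|\le C\eta$ whenever some separating set omits $l$.

If two $X$ coordinates are active, or three coordinates are active, every $l$ is omitted by some separating set. If a continuous $X_l$ is active, the set $\{l\}$ handles every other coordinate, and part (a) handles $l$. Under (H), therefore, $\|a_l-a_l'\|\le C\eta$ for all $l\ge1$. Together with $|b_I-b_I'|\le C\eta$, this gives $|a_0-a_0'|\le C\eta$. Now apply (A.1).

(c) First let $u$ have bounded components. For small $y>0$, the function $V'=V\exp\{y(v^\top x+u)\}$ lies in $\mathcal V_2$. Apply (b) in $L^2$ with additive term $-y\tau$, divide by $y$, and let $y\to0$. This gives

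$$
\|V(v^\top x+u)\|_2\le C\|V(v^\top x+u)+\tau\|_2 .
$$

The triangle inequality gives the same bound for $\|\tau\|_2$. Since $x$ and $z$ are independent under the reference measure, $|v|+\|u\|_2\le C\|v^\top x+u\|_2$. This proves (A.2) for such $u$, and the general case follows by density. ∎

*Proof of Theorem 1.* Members of $\mathcal M$ and of $\mathcal V+\mathcal T$ are uniformly bounded and have rank at most $D$. Proposition 1 with $\Delta=0$, together with Lemma 4, gives the claims for $\hat m$ and $\hat\alpha$.

Given $\hat m$, the squared residual has regression function $V+(m-\hat m)^2=V+\tau+\Delta$, where $\tau\in\mathcal T$ and $\|\Delta\|_w=O_p(n^{-1/2})$. Its conditional second moment is bounded, by (A3). Proposition 1 now gives

$$
\|\hat V-V+\hat\tau-\tau\|_w=O_p(n^{-1/2}).
$$

Lemma 5(a) completes (i). Lemma 5(b) and (A.1) give (ii).

For (iii), let $\Pi_j^p$ be the orthogonal projection onto univariate piecewise polynomials of degree $\lceil p\rceil$ on the intervals of level $j$. If $u$ is in its range and $\|u\|_2=1$, the Poincaré and Markov inequalities give $\|u-\Pi_iu\|_2\le C2^{j-i}$ for $i\ge j$. Here $C$ also depends on $p$. For any univariate $\delta$,

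$$
|\langle u,\delta\rangle|\le\|\Pi_j\delta\|_2+\sum_{i\ge j}\|\Pi_{i+1}u-\Pi_iu\|_2\|\Pi_{i+1}\delta\|_2\le C2^{j/2}\|\delta\|_w .
$$

Hence $\|\Pi_j^p\delta\|_2\le C2^{j/2}\|\delta\|_w$.

The centered $\hat g_k$ has weak error $O_p(n^{-1/2})$. In the setting of (ii), so does the factor $\hat a_{d+k}$ of $\hat V$, whose target is $e^{2h_k}/\int e^{2h_k}$. If the target is Hölder of order $p$, applying $\Pi_j^p$ gives $L^2$ error $O_p(2^{j/2}n^{-1/2}+2^{-jp})$. Take $2^j\asymp n^{1/(2p+1)}$. For $h_k$, truncate the result to $[e^{-4L},e^{4L}]$, take half its logarithm, and center. ∎

### A.2. Proof of Theorem 2

We drop the index $n$ from the model. Write $P$ for expectation over a new observation, given the $2S+1$ blocks. The matrix $Q_\alpha$ is nonsingular because $\mathcal A$ is closed and contains no nonzero $v^\top x$. Statements about $\beta$ below assume (H). In that case (A.2) shows that $\mathcal A+\mathcal A/V^\circ$ is closed and that $Q_\beta$ is nonsingular.

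*Step 1: the initial fits.* Put $\eta_n=2^{-J/2}\asymp n^{-1/2}\log n$, so that $N^{-1/2}=o(\eta_n)$. Since $m\to m^\circ$, we have $\|\Pi_Jm-m\|_2\to0$. Also $\|\bar m-\Pi_J\hat m\|_\infty\le C2^{-J}$. Proposition 1 and Lemma 1(d) give

$$
\|\bar m-m\|_2=o_p(1),\qquad\|\bar m-m\|_w=o_p(\eta_n).
$$

By Lemma 4, $E(U|T)=F+\Delta$ with $F=V+\tau$, $\|\tau\|_2=o_p(1)$ and $\|\Delta\|_w=o_p(\eta_n)$. Hence $\|\hat F-F\|_w=o_p(\eta_n)$, and Lemma 1(d) gives

$$
\|\bar F-V^\circ\|_2=o_p(1),\qquad\|\bar F-F\|_w=o_p(\eta_n).
$$

It follows that $F_*=\Pi_\ell\bar F\to V^\circ$ in $L^2$, in probability. Under (H), Lemma 5(b) gives $\|\hat V-V\|_w=o_p(\eta_n)$, so $V_*\to V^\circ$ in the same sense. Both $F_*$ and $V_*$ are bounded above and away from zero. Finally, $\hat f\to f$ and $\omega\to1$ uniformly, in probability.

*Step 2: the projections.* We show, one coordinate at a time, that $\hat X_\alpha\to\tilde X_\alpha$ and $\hat X_\beta\to\tilde X_\beta$ in $L^2$, in probability.

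The function $e=\hat X_\alpha-\Pi_\ell\tilde X_\alpha$ belongs to $\mathcal A_\ell$. The two sets of normal equations give

$$
\int e^2\hat f/F_*=-\int e\,\big\{(\Pi_\ell\tilde X_\alpha)\hat f/F_*-\tilde X_\alpha f/V^\circ\big\}\le\|e\|_2\,o_p(1).
$$

Thus $\|e\|_2=o_p(1)$.

Next write $\hat X_\beta=X_*-u_n-\theta_n/V_*$ and $\tilde X_\beta=x-u-\theta/V^\circ$, with $u_n,\theta_n,u,\theta\in\mathcal A$. Averaging only the $z$ factors of $\hat V$ at level $\ell$ gives a member of $\mathcal V$ within $C2^{-\ell}$ of $V_*$ in supremum norm. Therefore (A.2) holds for $V_*$, with a larger constant and with probability tending to one. Hence $\|\theta_n\|_2=O_p(1)$.

Compare $\hat X_\beta$ with $X_*-\Pi_ju-\Pi_j\theta/V_*$ for fixed $j$, and then let $j\to\infty$. The minimizing property of $\hat X_\beta$ gives $P\hat X_\beta^2\le P\tilde X_\beta^2+o_p(1)$. By orthogonality and dominated convergence,

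$$
P(\hat X_\beta\tilde X_\beta)=P(X_*\tilde X_\beta)-P\{\theta_n(1/V_*-1/V^\circ)\tilde X_\beta\}=P\tilde X_\beta^2+o_p(1).
$$

So $P(\hat X_\beta-\tilde X_\beta)^2=o_p(1)$. In particular, $\hat Q_\alpha\to Q_\alpha$ and $\hat Q_\beta\to Q_\beta$ in probability.

*Step 3: the bias.* Let $\psi$ be a step function of level $\ell$ with $\|\psi\|_2=O_p(1)$, and let $\|H\|_w=O_p(\eta_n)$. Since $\omega f=(1+r)\Pi_\ell\hat f$,

$$
P(\omega\psi H)=\int\psi\hat f\,\Pi_\ell H+\int\psi\hat f\,\Pi_\ell(Hr)=\int\psi\hat f\,\Pi_\ell H+o_p(n^{-1/2}).\tag{A.3}
$$

The last step holds because Lemmas 1(c) and 2 bound the second integral by $O_p(2^{\ell/2}\eta_nN^{-\kappa})$.

Take $\psi=\hat X_\alpha/F_*$ and $H=m-\bar m$. Then $\Pi_\ell H$ equals $X_*^\top(\alpha-\hat\alpha)$ plus a member of $\mathcal A_\ell$, so

$$
P\{\omega\hat X_\alpha(Y-\bar m)/F_*\}=\hat Q_\alpha(\alpha-\hat\alpha)+o_p(n^{-1/2}).\tag{A.4}
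$$

Now take $\psi=\hat X_\beta/V_*$ and $H=F+\Delta-\bar F$. Then

$$
\frac{\Pi_\ell H}{V_*}=\Big(\frac{\Pi_\ell V}{V_*}-1\Big)+\frac{\Pi_\ell(\tau-\hat\tau)}{V_*}+\frac{\Pi_\ell\Delta}{V_*}.
$$

The second term is orthogonal to $\hat X_\beta$ in $L^2(\hat f)$. The third is uniformly $O_p(n^{-1}\log^Cn)$, by Lemma 4. The first is uniformly $O_p(n^{-1/2}\log^Cn)$, by Lemma 1(a), so it equals $\log(\Pi_\ell V/V_*)$ up to $O_p(n^{-1}\log^Cn)$.

The average of an exponential over an interval is its midpoint value times a factor that does not depend on the location of the interval. Hence $\log(\Pi_\ell V/V_*)$ is exactly $2X_*^\top(\beta-\hat\beta)$ plus a member of $\mathcal A_\ell$. By (A.3),

$$
P\{\omega\hat X_\beta(U-\bar F)/V_*\}=2\hat Q_\beta(\beta-\hat\beta)+o_p(n^{-1/2}).\tag{A.5}
$$

*Step 4: the limit.* By Steps 1 and 2, boundedness and $E\epsilon^4<\infty$, the two summands in (4) converge in $L^2(P)$, in probability, to $\tilde X_\alpha\epsilon/\sqrt{V^\circ}$ and $\tilde X_\beta(\epsilon^2-1)$. Chebyshev's inequality, applied conditionally on the blocks, and (A.4)–(A.5) give

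$$
\begin{aligned}
\hat\alpha_{\rm wls}-\alpha&=Q_\alpha^{-1}\mathbb P_n\big(\tilde X_\alpha\epsilon/\sqrt{V^\circ}\big)+o_p(n^{-1/2}),\\
\hat\beta_{\rm wls}-\beta&=\tfrac12Q_\beta^{-1}\mathbb P_n\big\{\tilde X_\beta(\epsilon^2-1)\big\}+o_p(n^{-1/2}).
\end{aligned}
$$

The law of $(T,\epsilon)$ is fixed, so the central limit theorem completes the proof. ∎

### A.3. Proof of Theorem 3

Let $\chi(y)=\cos(\pi y/2)1\{|y|\le1\}$. For an integer $M\in[n,n^3]$ and independent standard normal $\xi_j$, define

$$
W(z)=\sum_{j=0}^M\xi_j\,\chi(Mz-j),\qquad 0\le z<1 .
$$

Its covariance $\Gamma$ satisfies $\Gamma(z,z)=1$, and $\Gamma(z,z')=0$ for $|z-z'|\ge2/M$. With probability tending to one, $\max_j|\xi_j|\le3\sqrt{\log n}$. On that event,

$$
\|W\|_{C^s}\le CM^s\sqrt{\log n}\qquad(0\le s\le1).\tag{A.6}
$$

**Lemma 6.** *Let $f\le L$, $V\ge v_0>0$ and $0\le\tau_k(z_k)\le\bar\tau$. Consider two laws for $n$ observations with design density $f$ and Gaussian errors.*

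- *Under the first, the mean is $m$ and the variance is $V+\sum_k\tau_k$.*
- *Under the second, independent copies $W_k$ of $W$ are drawn once. The mean is then $m+\sum_k\tau_k^{1/2}W_k$ and the variance is $V$.*

*Their total variation distance is at most $C\bar\tau n/(v_0\sqrt M)$.*

*Proof.* Given the covariates, both response vectors are Gaussian with the same mean. Their covariance matrices $\Sigma_0,\Sigma_1\ge v_0I$ have the same diagonal. An off-diagonal entry of $G=\Sigma_1-\Sigma_0$ is at most $K\bar\tau$ in absolute value, and it is nonzero with probability at most $4KL/M$. The sum of the two conditional Kullback–Leibler divergences is

$$
\tfrac12\operatorname{tr}(\Sigma_0^{-1}G\Sigma_1^{-1}G)\le\|G\|_F^2/(2v_0^2).
$$

Take expectations and apply Pinsker's inequality. ∎

*Proof of Theorem 3.* Let $u=\sum_ku_k$ and $\theta=\sum_k\theta_k$ be $\mathbb R^d$-valued additive functions with components smooth on $[0,1]$. For $b\in\mathbb R^d$, put

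$$
V_b=V^\circ\exp\{2n^{-1/2}b^\top(x-u)\},\qquad\tau_{k,b}=n^{-1/2}(\log n-2b^\top\theta_k).
$$

For fixed $b$ and large $n$, each $\tau_{k,b}$ is positive. Let $P_{n,b}$ be the law of a Gaussian sample with mean $m^\circ$ and variance $\sigma_b^2=V_b+\sum_k\tau_{k,b}$. With $\dot X=x-u-\theta/V^\circ$, we have, uniformly in the covariates,

$$
\log(\sigma_b^2/\sigma_0^2)=2n^{-1/2}\{b^\top\dot X+o(1)\}.
$$

Let $\epsilon_i$ be the standardized errors under $P_{n,0}$. Taylor expansion gives

$$
\log\frac{dP_{n,b}}{dP_{n,0}}=\frac1{\sqrt n}\sum_ib^\top\dot X_i(\epsilon_i^2-1)-b^\top E(\dot X^{\otimes2})b+o_p(1).
$$

The family is thus locally asymptotically normal, with information $\mathcal I=2E\dot X^{\otimes2}\ge2Q_\beta>0$. For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence $\check b$ satisfies

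$$
\sup_{\mathcal B\text{ finite}}\liminf_n\max_{b\in\mathcal B}E_{n,b}\Lambda(\check b-b)\ge E\Lambda\{N(0,\mathcal I^{-1})\}.\tag{A.7}
$$

Apply Lemma 6 with $M=\lceil n\log^3n\rceil$ and $\bar\tau=2n^{-1/2}\log n$. Each $P_{n,b}$ is then within $o(1)$ in total variation of a mixture of models (1). These models have variance $V_b$, slope $\beta^\circ+b/\sqrt n$, and mean components $g_k^\circ+\tau_{k,b}^{1/2}W_k$. By (A.6) and $s<1/4$,

$$
\|\tau_{k,b}^{1/2}W_k\|_{C^s}\le n^{s-1/4}\log^Cn=o(1/\log n)
$$

with probability tending to one. So the mixing law gives $\mathcal N_n$ probability $1-o(1)$.

Since $\Lambda$ is bounded, (A.7) with $\check b=\sqrt n(\check\beta-\beta^\circ)$ bounds the limiting maximal risk over $\mathcal N_n$ from below. Smooth $u$ and $\theta$ can be chosen to make $\mathcal I$ arbitrarily close to $2Q_\beta$, which proves the inequality.

If $\gamma>1/2$, every sequence of models chosen from the $\mathcal N_n$ eventually satisfies the assumptions of Theorem 2, with $\operatorname{Var}(\epsilon^2)=2$. This gives equality for $\hat\beta_{\rm wls}$. ∎

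### A.4. Proof of Theorem 4

In each part we construct two priors that give the stated class probability $1-o(1)$. The target is constant under each prior. Suppose its two values are at distance $2\delta$ and the two laws of the data are at total variation distance at most $1/3$. Then every estimator errs by at least $\delta$ with probability at least $1/3-o(1)$ under some model in the class.

*Part (i).* If (H) fails, there are two cases. Either $\beta^\circ=0$ and at most two $Z_k$ are active, or exactly one $X_l$ is active, it is binary, and at most one $Z_k$ is active.

In both cases $V^\circ=A\cdot B(z_k)$ for some $k$, with positive factors. Here $A$ is a constant, a function of one other $Z$ coordinate, or a function of one binary coordinate. Every positive function of a binary coordinate is log-affine. Hence

$$
V_y=(A-y)B=V^\circ-yB
$$

belongs to $\mathcal V$ for small $y>0$, and $\|V_y-V^\circ\|_w\asymp y$.

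Take $y=c_0/\log n$ and $M=n^3$. By Lemma 6, the sample from $P^\circ$ is within $o(1)$ of the mixture with variance $V_y$ and mean $m^\circ+(yB)^{1/2}W(z_k)$. By (A.6), the perturbation of the mean is at most $C\sqrt{c_0}$ with probability tending to one. For small $c_0$, these models lie in $\mathcal G$.

*Part (ii).* Set

$$
M=\lceil n^{2/(1+2\gamma)}\rceil,\qquad\eta=M^{-\gamma}/\log n,\qquad\tau_0=\log^{-2}n,\qquad\zeta=\log^{-3}n .
$$

Then $M\ge n$ and $n^2\eta^2/M\to0$. Let $V'=V^\circ e^{2\zeta\eta x_1}$, whose slope differs from $\beta^\circ$ by

$$
\zeta\eta\asymp n^{-2\gamma/(1+2\gamma)}/\log^4n .
$$

The function $v=(V'-V^\circ)/(\zeta\eta)$ is bounded and Lipschitz, uniformly in $n$. Define

$$
\tau_W=\tau_0+\zeta W(z_1),\qquad f_W=\exp\{\eta vW(z_1)-\eta^2v^2/2\}/N_W,
$$

where $N_W$ is the normalizing constant.

Consider two joint laws of $W$ and the data. In both, $W$ is drawn first and the responses are Gaussian with mean $m^\circ$.

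- Under $P_0$, the design density is $1$ and the variance is $V'+\tau_W$.
- Under $P_1$, the design density is $f_W$ and the variance is $V^\circ+\tau_W$.

Variances are truncated below at $\frac12\inf V^\circ$, which has no effect on the event (A.6) for large $n$.

Write $v_i=v(T_i)$ and $\Gamma_{ii'}=\Gamma(Z_{i1},Z_{i'1})$. Introduce a third law $P_2$ with uniform design, under which

$$
W=W_0+\eta\sum_iv_i\,\Gamma(\cdot,Z_{i1}).
$$

Here $W_0$ is a copy of the original process, independent of the covariates. Given $W$ and the covariates, responses are generated as under $P_1$. The formula for a Gaussian mean shift gives

$$
\frac{dP_2}{dP_1}=N_W^n\exp\Big(-\eta^2\sum_{i<i'}v_iv_{i'}\Gamma_{ii'}\Big).
$$

Under $P_1$ we have $EN_W=1$ and

$$
\operatorname{Var}(N_W)=\iint\big[\exp\{\eta^2v(t)v(t')\Gamma(z_1,z_1')\}-1\big]\,dt\,dt'\le C\eta^2/M .
$$

Thus $n(N_W-1)\to0$ and $N_W^n\to1$ in probability. On (A.6), $f_W$ is bounded, so the exponent in $dP_2/dP_1$ has conditional expected absolute value at most $Cn^2\eta^2/M\to0$. Hence $dP_2/dP_1\to1$ in $P_1$-probability, and the total variation distance $E_1(1-dP_2/dP_1)_+$ tends to zero.

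Under $P_2$, since $\Gamma_{ii}=1$, the variance of $Y_i$ before truncation is

$$
V'(T_i)+\tau_{W_0}(Z_{i1})+e_i,\qquad e_i=\zeta\eta\sum_{i'\ne i}v_{i'}\Gamma_{ii'} .
$$

Given $T_i$, the number of nonzero terms in $e_i$ is dominated by a binomial variable with parameters $n$ and $4/M$. As $M\ge n$, we obtain $E\sum_ie_i^2\le Cn^2\eta^2/M\to0$. Identify $W_0$ with the process under $P_0$. Given this process and the covariates, the Kullback–Leibler divergence between the two response laws is at most $C\sum_ie_i^2$. The laws of the data under $P_0$, $P_2$ and $P_1$ are therefore within $o(1)$ of each other.

It remains to realize $P_0$ and $P_1$ as mixtures over $\mathcal G$. On (A.6) we have $0<\tau_W\le2\tau_0$ and

$$
\|f_W-1\|_{C^\gamma}\le C\eta M^\gamma\sqrt{\log n}\to0,
$$

so $f_W$ satisfies (A2). Let $W'$ be an independent process of the same form, with $n^3$ in place of $M$. Given $W$, Lemma 6 replaces the extra variance $\tau_W$ by the mean perturbation $\tau_W^{1/2}W'(z_1)$, at a total variation cost of $o(1)$. This perturbation is $O_p(\log^{-1/2}n)$ in supremum norm. The resulting models lie in $\mathcal G$ with probability tending to one. They share $\alpha$ and all $h_k$, and their variance functions are $V'$ and $V^\circ$ respectively.

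*Part (iii).* Take $f=1$ and $b=c_0n^{-1/4}$. Let $\epsilon_0$ be standard normal and let $\xi$ be a fair random sign, independent of each other and of $T$. Compare

$$
Y=(e^{2bX_1}-\tfrac12)^{1/2}\epsilon_0+\xi/\sqrt2
\qquad\text{and}\qquad
Y=g_1(Z_1)+(\tfrac12e^{4bX_1})^{1/2}\epsilon_0 .
$$

In the second model, $g_1=\pm1/\sqrt2$, with independent fair signs on $n^3$ equal intervals. The first model has mean zero, $\beta_1=b$ and conditional kurtosis at most $3$. The second has $\beta_1=2b$. Both belong to $\mathcal P_\gamma$.

Except with probability at most $1/n$, the $Z_{i1}$ fall in distinct intervals, and then the $g_1(Z_{i1})$ are independent copies of $\xi/\sqrt2$. The variances of the two Gaussian terms differ by $\frac12(e^{2bX_1}-1)^2=O(b^2)$. By Pinsker's inequality, the total variation distance is at most $1/n+C\sqrt n\,b^2$. This is below $1/3$ for small $c_0$ and large $n$. ∎
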